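\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1.}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Rd}{Rd}

\title{The Complexity of Approximating Counterfactually Optimal\\ Action Sequences in Continuous State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert who reviews an episode of $T$ decisions may want to know which $k$ of them were most worth changing. For continuous states and Lipschitz dynamics, Tsirtsis and Gomez-Rodriguez proved that an exact answer is NP-hard to find, and they asked for polynomial-time approximations. In this paper, we show that approximability has a sharp threshold at Lipschitz constant $K=1$. For every rational $K>1$, there is one fixed environment, with a scalar state, two actions and rewards in $[0,1]$, in which it is NP-hard to tell an optimal outcome of $0$ from one of $T-o(T)$. For $K\le1$, we give a fully polynomial additive approximation scheme in every fixed dimension $D$. Our algorithm is deterministic and needs only $O(\sqrt{k}/\eps)^D$ grid points for normalized error $\eps$, where the usual Lipschitz analysis calls for $(k/\eps)^D$. Finally, we prove that neither the exponent $D$ of $1/\eps$ nor the square root of $k$ can be improved. These lower bounds are unconditional for black-box environments, and they hold for ReLU networks under the Strong Exponential Time Hypothesis.
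\end{abstract}

\section{Introduction}

Which three dosing decisions, out of a week in intensive care, should have gone differently? If the best three cannot be found quickly, can we find three that are almost as good? Questions of the first kind can be made precise by describing a Markov decision process with a structural causal model (SCM)~\cite{oberst,tdg}. One infers the noise that acted during the observed episode, holds it fixed, and maximizes the total reward over all action sequences with at most $k$ changes.

With finitely many states, dynamic programming solves the corresponding problem in polynomial time~\cite{tdg}. The closest work to this paper, by Tsirtsis and Gomez-Rodriguez~\cite{tg}, treats states in $\RR^D$ and Lipschitz-continuous bijective SCMs. It proves that the problem is NP-hard, and it gives an exact $A^*$ method that can be as slow as exhaustive search. The reduction there uses $D=2$, dynamics with Lipschitz constant $K=\sqrt2$, and a reward that depends on the instance. Its gap can be exponentially small compared with the effect of a single action, and the authors leave polynomial-time approximation as an open problem. To our knowledge, it has remained open. Appendix~\ref{app:related} discusses other related work and the origins of the techniques we use.

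\xhdr{Our contributions}
We strengthen the hardness theorem of~\cite{tg} and complement it with an algorithm.
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm,noitemsep]
\item We show that the problem is NP-hard for $D=1$ and every $K>0$, in a fixed environment. For $K>1$, it is NP-hard even to improve on the trivial error bound by a constant factor (Theorem~\ref{thm:hard}).
\item We give a deterministic algorithm with normalized error $\eps$ whose cost, in fixed dimension, is $(\sqrt k/\eps)^D$ times a fixed polynomial (Theorem~\ref{thm:alg}). For $K\le1$, this answers the question of~\cite{tg}.
\item We show that the exponent $D$ of $1/\eps$, and the coefficient $1/2$ in the exponent $D/2$ of $k$, are optimal for every $K\ge1$ (Theorems~\ref{thm:query} and~\ref{thm:seth}). The second claim is the main technical result, since it must hold for dynamics that never amplify a difference between two states.
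\end{enumerate}
Table~\ref{tab:main} gives the resulting classification. All proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering
\caption{Can additive error $\eta$ be achieved in time polynomial in the input size and $C\Delta/\eta$? The scale parameters $C$ and $\Delta$ are defined in Section~\ref{sec:model}. Negative answers assume $\mathrm P\ne\mathrm{NP}$. The exact problem is NP-hard in every cell.}
\label{tab:main}
\begin{tabular}{lll}
\toprule
Fixed Lipschitz constant & Fixed dimension & Dimension in the input\\
\midrule
$K<1$ & Yes (Theorem~\ref{thm:alg}) & Yes, for a fixed number of actions (Proposition~\ref{prop:contract})\\
$K=1$ & Yes (Theorem~\ref{thm:alg}) & No (Theorem~\ref{thm:seth})\\
$K>1$ & No (Theorem~\ref{thm:hard}) & No (Theorem~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\end{table}

\section{A causal model of an observed episode}\label{sec:model}

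We use the model of~\cite{tg}. States lie in $\RR^D$ with the Euclidean norm, and actions lie in a set $\mathcal A$ of size $N$. Taking action $a_t$ in state $s_t$ earns the reward $R(s_t,a_t)$ and leads to $s_{t+1}=g_S(s_t,a_t,u_t)$, where $u_t$ is exogenous noise. The SCM is \emph{bijective}~\cite{nasr}, which means that $g_S$ is invertible in its last argument. Therefore, an observed episode $\tau=\{(s_t,a_t)\}_{t=0}^{T-1}$ determines $u_0,\dots,u_{T-2}$, and the counterfactual dynamics are the deterministic maps
\[
f_{t,a}(s)=g_S(s,a,u_t),\qquad t=0,\dots,T-2.
\]
We are given positive numbers $K,C,\Delta$ such that every $f_{t,a}$ is $K$-Lipschitz, every $R(\cdot,a)$ is $C$-Lipschitz, and
\[
\norm{f_{t,a}(s_t)-s_{t+1}}\le\Delta\qquad\text{for all }t,a.
\]
The last condition adds no assumption to~\cite{tg}, because a valid $\Delta$ can be computed from $O(TN)$ evaluations along the observed episode.

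\xhdr{On the representation of the environment}
In the \emph{black-box} model, an algorithm may evaluate $g_S$, its inverse and $R$ at points of its choice. In the \emph{explicit} model, the noise is additive, $g_S(s,a,u)=h(s,a)+u$, and all data are rational. The functions $h(\cdot,a)$ and $R(\cdot,a)$ are then given as ReLU networks, by which we mean circuits of affine, maximum and minimum gates, and $|I|$ is the bit length of the instance. All of our hard instances have this form. The prior of the noise plays no role, and may be taken to be Gaussian.

\section{Problem statement}\label{sec:problem}

Let $1\le k\le T$. An action sequence $a'_0,\dots,a'_{T-1}$ is \emph{feasible} if $a'_t\neq a_t$ for at most $k$ values of $t$. Its states are $s'_0=s_0$ and $s'_{t+1}=f_{t,a'_t}(s'_t)$, and its outcome is $\sum_tR(s'_t,a'_t)$. Let $\OPT$ be the largest outcome of a feasible sequence. A feasible sequence has \emph{error} at most $\eta$ if its outcome is at least $\OPT-\eta$.

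\begin{theorem}\label{thm:hard}
For every rational $K>0$, there is a fixed piecewise linear additive noise SCM with $D=1$, $N=2$, $K$-Lipschitz dynamics and a $1$-Lipschitz reward with values in $[0,1]$ for which the following hold. The input consists of $k$ and an episode with outcome $0$ and $\Delta\le2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item It is NP-hard to decide whether $\OPT>0$.
\item If $K>1$ then, for every fixed $\delta\in(0,1)$, it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge T-T^\delta$.
\end{enumerate}
\end{theorem}

As in~\cite{tg}, we reduce from the partition problem. Here, the noise supplies the numbers, and it also moves the state between three regions of the line. These regions form a signed sum, compare it with zero, and amplify the result.

Part (a) rules out every multiplicative guarantee, so we consider additive error. To find its natural scale, assume that $K\ge1$, which we can always arrange by increasing $K$. Since $\norm{s'_{t+1}-s_{t+1}}\le K\norm{s'_t-s_t}+\Delta\mathbf 1[a'_t\ne a_t]$, every feasible sequence satisfies
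\begin{equation}\label{eq:radius}
\norm{s'_t-s_t}\le\rho_t:=\Delta\sigma K^t,\qquad\text{where }\sigma=\sum_{i=1}^kK^{-i}.
\end{equation}
Thus the effect that the changes have on the outcome through the states is at most
\[
W:=C\sum_{t=0}^{T-1}\rho_t .
\]
For $k\ge4$, this bound is attained up to a factor of $16$ (Lemma~\ref{lem:embed}, with the empty program). We call a feasible sequence \emph{$\eps$-optimal} if its error is at most $\eps W$. Note that $W=C\Delta kT$ for $K=1$, and $W\le C\Delta kTK^T$ in general.

\section{Finding near-optimal action sequences via a stochastic guide}\label{sec:alg}

If we round the state to the nearest grid point after each change, the $k$ rounding errors can all point the same way, which calls for a relative mesh of $\eps/k$. Unbiased rounding errors add up in squares instead. Nonlinear dynamics do not preserve unbiasedness, but after normalization they never increase a squared distance, and that suffices. We solve a randomly rounded process exactly and use it to guide the true one.

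\xhdr{Constructing the guide}
Normalize the states by $x=(s-s_t)/\rho_t$, and set
\[
F_{t,a}(x)=\frac{f_{t,a}(s_t+\rho_tx)-s_{t+1}}{\rho_{t+1}},\qquad r_t(x,a)=R(s_t+\rho_tx,a),
\]
with the convention $F_{T-1,a}=0$. Each $F_{t,a}$ is $1$-Lipschitz, each $r_t(\cdot,a)$ is $C\rho_t$-Lipschitz, and feasible trajectories stay in $[-1,1]^D$ by Eq.~\ref{eq:radius}. Let
\[
M=\lceil\sqrt{2kD}/\eps\rceil,\qquad G=[-1,1]^D\cap M^{-1}\mathbb Z^D,\qquad H=\lceil T/k\rceil .
\]
For $y\in\RR^D$, let $\bar y$ be its projection onto $[-1,1]^D$. Draw a single uniform $\xi\in[0,1)$, and define $\Rd(y)\in G$ by $\Rd(y)_i=\lfloor M\bar y_i+\xi\rfloor/M$. This random point has mean $\bar y$ and takes at most $D+1$ values. From state $y$ at time $t$, action $a$ takes the guide to
\[
Y_{t,a}(y)=\begin{cases}\Rd(F_{t,a}(y))&\text{if $a\ne a_t$ or $H$ divides $t+1$},\\ F_{t,a}(y)&\text{otherwise.}\end{cases}
\]
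If $l$ changes have been made so far, write $l_a=l+\mathbf 1[a\ne a_t]$. The value function of the guide is given by $\tilde V(y,l,T)=0$ and
\begin{equation}\label{eq:dp}
\tilde V(y,l,t)=\max_{a:\,l_a\le k}\big\{r_t(y,a)+\EE\,\tilde V(Y_{t,a}(y),l_a,t+1)\big\}.
\end{equation}

\xhdr{Recovering an action sequence}
Let $v=D/(4M^2)$, and let $n_{l,t}$ be $k-l$ plus the number of multiples of $H$ in $(t,T]$. This bounds the number of roundings still to come. Define
\[
d_{l,t}(x,y)=\sqrt{\norm{x-y}^2+v\,n_{l,t}},\qquad W_t=C\sum_{j=t}^{T-1}\rho_j,\qquad \Psi(x,y,l,t)=\tilde V(y,l,t)-W_t\,d_{l,t}(x,y).
\]
The algorithm first solves Eq.~\ref{eq:dp} backwards in time. It then sets $x=y=0$ and $l=0$, and does the following for $t=0,\dots,T-1$:
\begin{enumerate}[noitemsep]
\item Output an action $a$ that attains the maximum in Eq.~\ref{eq:dp} at $(y,l,t)$.
\item Among the possible values $y'$ of $Y_{t,a}(y)$, choose one that maximizes $\Psi(F_{t,a}(x),y',l_a,t+1)$.
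\item Replace $(x,y,l)$ by $(F_{t,a}(x),y',l_a)$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For every $K\ge1$ and $\eps\in(0,1]$, this deterministic algorithm returns an $\eps$-optimal sequence using
\[
O\Big(\frac{T^2N}{k}\Big(\frac{6\sqrt{kD}}{\eps}\Big)^{D}\Big)
\]
evaluations. In the explicit model, it runs in time $(6\sqrt{kD}/\eps)^D\cdot\mathrm{poly}(|I|,\log(1/\eps))$.
\end{theorem}

For $K\le1$ and fixed $D$, the choice $\eps=\min\{1,\eta/(C\Delta kT)\}$ gives error $\eta$ in time polynomial in $|I|$ and $C\Delta/\eta$. For strict contractions, a standard finite-memory argument removes the restriction on $D$. We include it to complete Table~\ref{tab:main}.

\begin{proposition}\label{prop:contract}
For fixed $K<1$ and $N$, and arbitrary $D$, a sequence with error at most $\eta$ can be found in time polynomial in $|I|$ and $C\Delta/\eta$.
\end{proposition}

\section{Lower bounds using hidden directions}\label{sec:lower}

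Next, we show that no method can do much better than Theorem~\ref{thm:alg}. Both theorems in this section hold with two actions, additive noise and $C=\Delta=1$.

\begin{theorem}\label{thm:query}
For every $D$, there is $c_D>0$ with the following property. Let $K\ge1$, $0<\eps\le c_D$ and $4D\log_2(k/\eps)\le k\le T$. Suppose that a randomized black-box algorithm makes at most $Q$ evaluations and, on every instance with these parameters, returns an $\eps$-optimal sequence with probability at least $1/2$. Then $Q\ge c_D\,\eps^{-D}$ and, if $D\ge2$,
\[
Q\ge c_D\,\kappa\Big(\frac{\sqrt\kappa}{\eps}\Big)^{D-1},\qquad\text{where }\kappa=\frac{k}{\log_2(k/\eps)} .
\]
\end{theorem}

For fixed $D\geq2$, two actions and $T=O(k)$, the number of evaluations needed thus lies between $k(\sqrt k/\eps)^{D-1}$ and $k(\sqrt k/\eps)^{D}$, up to logarithmic factors. The bounds also give the width of the threshold at $K=1$.

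\begin{corollary}\label{cor:window}
Fix $D$, and let $N=2$, $C=\Delta=1$, $k=T$ and $K=K(T)\ge1$. Error at most $1$ can be guaranteed with $T^{O(1)}$ evaluations if and only if $K=1+O(\log T/T)$.
\end{corollary}

Similar bounds hold when the environment is given explicitly. The Strong Exponential Time Hypothesis (SETH)~\cite{ip} states that, for every $\delta>0$, there is a clause width for which satisfiability of $n$-variable CNF formulas cannot be decided in time $2^{(1-\delta)n}n^{O(1)}$.

\begin{theorem}\label{thm:seth}
Fix a rational $K\ge1$, and consider finding an $\eps$-optimal sequence in the explicit model.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $D$ is part of the input, the problem is NP-hard for $\eps=2^{-8}$.
\item Under SETH, for every fixed $D$ and $\delta\in(0,1)$, it cannot be solved in time $\eps^{-(D-\delta)}|I|^{O(1)}$.
\item Under SETH, there are no constants $\delta\in(0,1)$, $c$ and function $f$ such that it can be solved, for all $D$, in time $f(D)(\sqrt k/\eps)^{(1-\delta)D}|I|^c$. For each fixed integer $\nu\ge0$, this holds even on instances with $k=T$ and $\eps=2^{-8}k^{-\nu}$.
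\end{enumerate}
\end{theorem}

\xhdr{Why the square root is necessary}
The bound $\eps^{-D}$ comes from hiding one bump of height and width about $\eps$. When $K=1$, a narrower bump is too low to matter, so we have to add up the gains from many bumps without expanding any distance. We store the accumulated gain in the \emph{length} of the state and let the actions choose its \emph{direction}. In each of $P$ rounds, a test returns the state to a fixed axis and shortens it by a factor $1-\Theta(1/P)$. Over all rounds, this costs only a constant factor. By Pythagoras' theorem, it leaves room for a slope of order $1/\sqrt P$ in the transverse directions. Consequently, a cone of width $\eps/\sqrt P$ can hide a gain of $\eps/P$. There are about $(\sqrt P/\eps)^{D-1}$ disjoint cones, and an $\eps$-optimal sequence must find the right one in at least half of the rounds.

\section{Conclusions}

We have determined, in terms of the Lipschitz constant and the dimension, when counterfactually optimal action sequences can be approximated in polynomial time, and we have given an algorithm whose leading exponents are optimal.

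Some questions remain. Even for $T=O(k)$, our bounds on the number of evaluations leave a gap of up to one factor $\sqrt k/\eps$, apart from logarithms. The networks in Theorem~\ref{thm:seth} are deep, and shallow ones may be easier. Finally, our results concern the worst case, and we have not compared the algorithm with $A^*$ search on real data.

\appendix
\section{Further related work}\label{app:related}

\xhdr{Counterfactual reasoning and its complexity}
Recent work on counterfactuals in Markov decision processes addresses uncertainty about the model, with discrete states~\cite{lally}. Artelt et al.~\cite{artelt} prove inapproximability results for counterfactual explanations of single predictions. Neither concerns the optimization problem studied here.

\xhdr{Planning with continuous states}
Wu and He~\cite{wu} show that optimal switching between two linear maps is NP-hard when the dimension is part of the input. Discretization under Lipschitz assumptions goes back at least to Bertsekas~\cite{bertsekas}. Lower bounds exponential in the dimension are known for processes with Lipschitz transition densities~\cite{chow}, for online control in metric spaces~\cite{yang}, and for sampling-based reachability~\cite{liu}. In the last of these, the horizon enters through the expansion of the dynamics. In contrast, our factor $k^{(D-1)/2}$ is present with no expansion and at constant normalized accuracy.

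\xhdr{Origins of the techniques}
Interpolation on a grid is classically viewed as a controlled Markov chain~\cite{kushner}, and our $(D+1)$-point rounding is the simplex interpolation used in~\cite{munos}. Steering a system with a guide is due to Krasovskii and Subbotin~\cite{ks}. Stochastic guides with square-root error estimates are known in continuous time~\cite{averboukh}. The function $\Psi$ is a pessimistic estimator in the sense of Raghavan~\cite{raghavan}. Section~\ref{sec:alg} adapts these ideas to a budget of changes. In the lower bounds, the single hidden bump is the standard argument from Lipschitz optimization~\cite{ny}, and encoding formulas in ReLU networks is familiar from verification~\cite{katz}. The sequence of rotations and folds is modeled on the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski~\cite{btn}. The new ingredient is the non-expansive accumulation of hidden gains in Lemma~\ref{lem:rounds}.

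\section{Proofs}\label{app:proofs}

We write $\clip(x,a,b)=\min\{b,\max\{a,x\}\}$ and $e=(1,0,\dots,0)$. We repeatedly use the following fact, which follows by subdividing segments: a continuous function that is $L$-Lipschitz on each of finitely many polyhedra covering $\RR^D$ is $L$-Lipschitz.

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\mu=\min\{1,K\}$, $Z=2+2/\mu$ and $\mathcal A=\{-1,1\}$. For $|x|\le1$, set
\[
h(x,a)=a\mu x,\qquad h(Z+x,a)=-\mu|x|,\qquad h(2Z+x,a)=\clip(Kx,0,1).
\]
Interpolate linearly between these three intervals, and extend by constants outside them. The values lie in $[-1,1]$ and the gaps have length $2/\mu$, so $h(\cdot,a)$ is $K$-Lipschitz and $\Delta=2$ is valid. Let $R(s,a)=\clip(s-2Z,0,1)$.

The partition problem, which is NP-complete~\cite{karp}, asks whether some signed sum of given positive integers $v_1,\dots,v_n$ is zero. Let $V=\sum_iv_i$, $k=n$ and $T\ge n+2$. The observed episode is generated from $s_0=0$ by the actions $a_t=1$ and the noise
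\[
u_t=\frac{\mu^{t+1}v_{t+1}}V+Z\,\mathbf 1[t=n-1]\quad(t<n),\qquad u_n=2Z+\frac{\mu^{n+1}}V,\qquad u_t=2Z\quad(t>n).
\]
Since the noise is additive, these are also the values inferred from the episode.

Consider any action sequence. By induction, $s'_t=\frac{\mu^t}V\sum_{i\le t}v_i\prod_{j=i}^{t-1}a'_j\in[-1,1]$ for $t<n$. With $S=\sum_{i\le n}v_i\prod_{j=i}^{n-1}a'_j$, the next two states are
\[
s'_n=Z+\frac{\mu^nS}V,\qquad s'_{n+1}=2Z+\frac{\mu^{n+1}(1-|S|)}V .
\]
Up to a global sign, every signed sum arises as $S$ for a feasible sequence. All rewards up to time $n$ are zero. From time $n+1$ on, the offset $x=s'_t-2Z\in[-1,1]$ evolves by $x\mapsto\clip(Kx,0,1)$.

If $S\ne0$, as in the observed episode, the offset is never positive and the outcome is $0$. If $S=0$, the reward at time $n+1$ is positive. This proves (a). If also $K>1$, the offset starts at $1/V$ and equals $1$ from time $t_0=n+1+\lceil\log_KV\rceil$ on. Choose $T=t_0^{\lceil1/\delta\rceil}$, which is polynomial in the input size. The outcome is then at least $T-t_0\ge T-T^\delta$, which proves (b).\qed

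\subsection{Proof of Theorem~\ref{thm:alg}}

Call $(x,l,t)$ \emph{reachable} if some feasible sequence is in the normalized state $x$ at time $t$, after $l$ changes.

\begin{lemma}\label{lem:dist}
If $(x,l,t)$ is reachable, $t<T$ and $l_a\le k$ then, for every $y$,
\[
\EE\,d_{l_a,t+1}\big(F_{t,a}(x),Y_{t,a}(y)\big)\le d_{l,t}(x,y).
\]
\end{lemma}
\begin{proof}
Let $x'=F_{t,a}(x)$ and $z=F_{t,a}(y)$, so that $\norm{x'-z}\le\norm{x-y}$. If the guide is not rounded, then $n_{l_a,t+1}=n_{l,t}$ and we are done. Otherwise, $n_{l_a,t+1}\le n_{l,t}-1$. The point $\Rd(z)$ has mean $\bar z$, and each of its coordinates has variance at most $1/(4M^2)$. Since $x'$ lies in the cube,
\[
\EE\norm{x'-\Rd(z)}^2\le\norm{x'-\bar z}^2+v\le\norm{x-y}^2+v.
\]
The claim follows from Jensen's inequality.
\end{proof}

Let $V(x,l,t)$ be the largest remaining reward in the true process. We claim that, for all reachable $(x,l,t)$ and all $y$,
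\begin{equation}\label{eq:upper}
V(x,l,t)\le\tilde V(y,l,t)+W_t\,d_{l,t}(x,y).
\end{equation}
Both sides vanish for $t=T$. For $t<T$, let $a$ be optimal at $(x,l,t)$, and write $x'=F_{t,a}(x)$, $Y=Y_{t,a}(y)$ and $d=d_{l,t}(x,y)\geq\norm{x-y}$. By backward induction, Lemma~\ref{lem:dist} and Eq.~\ref{eq:dp},
\[
V(x,l,t)\le r_t(y,a)+C\rho_td+\EE\big[\tilde V(Y,l_a,t+1)+W_{t+1}d_{l_a,t+1}(x',Y)\big]\le\tilde V(y,l,t)+W_td .
\]

Now let $a$ and $y'$ be the choices of the algorithm at $(x,y,l,t)$, and define $x'$, $Y$ and $d$ as before. A maximum is at least an average, so
\begin{align*}
r_t(x,a)+\Psi(x',y',l_a,t+1)&\ge r_t(x,a)+\EE\,\Psi(x',Y,l_a,t+1)\\
&\ge r_t(y,a)-C\rho_td+\EE\,\tilde V(Y,l_a,t+1)-W_{t+1}d=\Psi(x,y,l,t).
\end{align*}
The returned sequence is feasible, and summing over $t$ shows that its outcome is at least $\Psi(0,0,0,0)$. By Eq.~\ref{eq:upper}, this is at least $\OPT-2Wd_{0,0}(0,0)$. Since $n_{0,0}\le2k$, we have $d_{0,0}(0,0)\le\sqrt{2kv}\le\eps/2$. Hence the sequence is $\eps$-optimal.

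It remains to bound the cost. Let $X_t=G$ if $H$ divides $t$, and $X_t=G\cup F_{t-1,a_{t-1}}(X_{t-1})$ otherwise. At time $t$, the guide lies in $X_t$, and $|X_t|\le H|G|$, where $|G|=(2M+1)^D\le(6\sqrt{kD}/\eps)^D$. The evaluations do not depend on $l$, so $O(TNH|G|)$ of them suffice, and $H\le2T/k$. The number of arithmetic operations is larger by a factor $k\cdot\mathrm{poly}(D)$.

In the explicit model, evaluating a network multiplies a common denominator of its inputs by a fixed integer of polynomial length. Each guide state arises from a grid point by at most $T$ evaluations. Hence all guide states, rewards and rounding probabilities have a common denominator of polynomial length, and so do the values $\tilde V$. Their magnitudes, like the true states, also have polynomial bit length. Two values of $\Psi$ involve only two square roots, and can be compared exactly by squaring.\qed

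\subsection{Proof of Proposition~\ref{prop:contract}}

Every action sequence satisfies $\norm{s'_t-s_t}\le\Delta/(1-K)$. Let $\tilde s_t$ be the state obtained by starting from the observed state at time $\max\{0,t-m\}$ and applying the new actions up to time $t$. Then $\norm{\tilde s_t-s'_t}\le K^m\Delta/(1-K)$. Each term of $\sum_tR(\tilde s_t,a'_t)$ depends on at most $m+1$ consecutive actions. We can therefore maximize this sum in time $N^{m+1}\mathrm{poly}(|I|)$, by dynamic programming over the time, the number of changes and the last $m$ actions. The maximizer has error at most $2CTK^m\Delta/(1-K)$. For the least $m\geq0$ that makes this at most $\eta$, the quantity $N^{m+1}$ is polynomial in $T$ and $C\Delta/\eta$.\qed

\subsection{Constructions for the lower bounds}

A \emph{program} of length $p$ is a sequence of pairs $(E_{j,0},E_{j,1})$, $j=0,\dots,p-1$, of $1$-Lipschitz ReLU networks $\RR^D\to\RR^D$ that fix the origin. A \emph{run} starts from $re$, with $r\in[0,1]$, and applies one map from each pair in order. Its \emph{output} is the first coordinate of the final point.

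\begin{lemma}\label{lem:embed}
Let $K\ge1$ and $4\le k\le T$. For every program of length $p\le k/4$, there are a number $W'\ge W/16$ and an additive noise instance with $\mathcal A=\{0,1\}$, $K$-Lipschitz dynamics and $C=\Delta=1$ such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every action sequence determines a run, and its outcome is $W'$ times the output of that run. Every run with $r=1$ comes from a feasible sequence.
\item The observed episode and the reward do not depend on the program. An evaluation of $h$ requires at most one evaluation of a map $E_{j,a}$, and neither $j$ nor the argument depends on the maps.
\item For fixed rational $K$, the instance can be built in time polynomial in $T$, $D$ and the size of the program.
\end{enumerate}
In particular, the output of an $\eps$-optimal sequence is at most $16\eps$ below that of any run with $r=1$.
\end{lemma}

\begin{proof}
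Let $k_0=\lfloor k/4\rfloor$ and $\varrho=\sum_{i=1}^{k_0}K^{-i}\ge\sigma k_0/k\ge\sigma/8$. Define the $1$-Lipschitz maps
\[
\hat F_{t,a}(x)=\begin{cases}x+aK^{-t-1}e&t<k_0,\\ \varrho E_{t-k_0,a}(x/\varrho)&k_0\le t<k_0+p,\\ x&\text{otherwise.}\end{cases}
\]
Let $x_0=0$ and $x_{t+1}=\hat F_{t,a'_t}(x_t)$. Then $x_{k_0}=\varrho re$ for some $r\in[0,1]$, with $r=1$ if the first $k_0$ actions equal $1$. The next $p$ steps carry out a run, scaled by $\varrho$, which ends by time $\lfloor k/2\rfloor$. Moreover, $\norm{x_t}\le\varrho\le T$ throughout.

To make the environment stationary, we give each time step its own slab of the state space. Let $B=TK^T$ and
\[
b(y)=\clip\big(B-(|y_1|-B)/D,\,0,\,B\big),\qquad\pi(y)_i=\clip\big(y_i,-b(y),b(y)\big).
\]
Then $\pi(y)=y$ if $\norm y\le B$, and $\pi(y)=0$ if $|y_1|\ge(D+1)B$. The map $\pi$ is $1$-Lipschitz. Indeed, for $|y_1|\le B$, it is the projection onto a cube. On each affine piece with $|y_1|\ge B$, its $i$-th coordinate is either $y_i$, with $i\ge2$, or $\pm b(y)$, which is a $(1/D)$-Lipschitz function of $y_1$ alone.

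The observed episode has $a_t=0$ and $s_t=t\,(2(D+1)B+2)\,e$. On the slab $|(s-s_t)_1|\le(D+1)B$, for $t=0,\dots,T-1$, define
\[
h(s,a)=K^{t+1}\hat F_{t,a}\big(K^{-t}\pi(s-s_t)\big),\qquad R(s,a)=\mathbf 1[t\ge\lfloor T/2\rfloor]\;\pi(s-s_t)_1 .
\]
On the boundary of this slab, $R=0$ and $h=c_{t,a}:=a\mathbf 1[t<k_0]e$. Outside the slabs, let $R=0$. Interpolate $h$ linearly in the first coordinate across the gaps, which have width $2$, and extend it by constants at both ends. Then $h$ is $K$-Lipschitz, $R$ is $1$-Lipschitz, and (b) holds.

Since $h(s_t,a)=c_{t,a}$, the inferred noise is $u_t=s_{t+1}$, and $\Delta=1$ is valid. By induction, $s'_t=s_t+K^tx_t$. Hence the outcome equals the output times
\[
W'=\varrho\sum_{t=\lfloor T/2\rfloor}^{T-1}K^t\ge\frac\sigma8\cdot\frac12\sum_{t=0}^{T-1}K^t=\frac W{16}.
\]
As $k_0+p\le k$, this proves (a). For (c), note that the formula for $h$ on slab $t$, minus $c_{t,a}$, vanishes outside that slab. Thus $h(\cdot,a)$ is the sum of these $T$ networks and a piecewise linear function of the first coordinate with $O(T)$ pieces. The reward is a similar sum.
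\end{proof}

For a CNF formula $\varphi$ on $n$ variables and $q\in\RR^n$, give the positive and negative literals of variable $j$ the values $q_j$ and $-q_j$. Let $\chi_\varphi(q)$ be the minimum, over the clauses, of the largest value of a literal in the clause. We identify assignments with strings in $\{\pm1\}^n$, and we give $0$ the sign $+1$. If the sign pattern of $q$ satisfies $\varphi$, then $\chi_\varphi(q)\ge\min_j|q_j|$. Otherwise, $\chi_\varphi(q)\le0$.

\begin{lemma}\label{lem:bump}
Let $m\ge1$ and let $\varphi$ have $n=Dm$ variables. One can build in polynomial time a program of length $n+2$ in which only the last step depends on $\varphi$. This step sends $x$ to $0$ unless a string $z(x)\in\{\pm1\}^n$, defined independently of $\varphi$, satisfies $\varphi$. If $\varphi$ is satisfiable, some run with $r=1$ has output at least $\gamma=2^{-m-2}/D$.
\end{lemma}

\begin{proof}
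The first step is $x\mapsto(x_1/D)(1,\dots,1)$ under both choices. Then, for each $i\le D$ and $b=1,\dots,m$, choice $a$ replaces $x_i$ by $\max\{0,x_i-a2^b\gamma\}$. Let $c=1/D-(2^m-1)\gamma$. Starting from $e$, each coordinate can independently reach any of the $2^m$ values $c+j\gamma$ with $j$ odd and $|j|<2^m$. All of these values exceed $\gamma$.

Define the $1$-Lipschitz functions $q_{i,m}=x_i-c$ and $q_{i,b-1}=|q_{i,b}|-2^{b-1}\gamma$ for $b=m,\dots,2$, and let $z(x)$ be their sign pattern. At the points just described, $q_{i,b}/\gamma$ is odd and has absolute value less than $2^b$. In particular, $q_{i,1}=\pm\gamma$, so the signs determine $q_{i,1},\dots,q_{i,m}$ in turn, and hence $x_i$. By counting, all $2^n$ patterns occur. The last step, under both choices, is
\[
x\mapsto\max\big\{0,\min\{x_1,\chi_\varphi(q(x))\}\big\}\,e .
\]
It is $1$-Lipschitz, fixes the origin, and has the stated properties.
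\end{proof}

\begin{lemma}\label{lem:rounds}
Let $D\ge2$ and $m,J\ge1$ be integers, and let $0<\eps\le2^{-8}$ satisfy
\begin{equation}\label{eq:cond}
2^m\le\frac{J}{2^{11}D^2\eps}.
\end{equation}
Let $n=(D-1)m$ and $P=J^2$, and let $\varphi_1,\dots,\varphi_P$ be formulas on $n$ variables. There is a program with $P$ rounds of $n+1$ steps each, and there are numbers $0<\lambda<\alpha<1$, such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item The first $n$ choices in round $p$ select an arbitrary string in $\{\pm1\}^n$. Call the round a \emph{hit} if this string satisfies $\varphi_p$. A run with $P'$ hits has output $r\alpha^{P'}\lambda^{P-P'}$.
\item If $P'<P/2$, this output is less than $\alpha^P-16\eps$.
\item Only the last step of round $p$ depends on $\varphi_p$. Its value at any $x\in\RR^D$ is determined by $x$ and by whether a string $z(x)$, defined independently of the formulas, satisfies $\varphi_p$.
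\end{enumerate}
The program can be built in time polynomial in $P$, $n$ and the bit lengths of $\eps$ and the formulas.
\end{lemma}

\begin{proof}
\emph{Selecting a direction.}
Let $\theta=2^{-m-1}/D$ and $w=\theta/4$. For $b=1,\dots,m$, choose an angle $\theta_b$ with $|\theta_b-2^b\theta|\le\theta/m$ such that $\tan(\theta_b/2)$ is a rational with $O(m+\log D)$ bits. The sine and cosine of $\theta_b$ are then rational.

List the pairs $(i,b)\in\{2,\dots,D\}\times\{1,\dots,m\}$ in lexicographic order as $(i_j,b_j)$, $j=1,\dots,n$. Let $\Gamma_j$ be the rotation by $\theta_{b_j}$ from axis $1$ towards axis $i_j$, and let $S_j^{\pm1}$ multiply coordinate $i_j$ by $\pm1$. Step $j$ of a round applies $S_j^{z_j}\Gamma_j$, where $z_j\in\{\pm1\}$ is the choice made at that step. Define the linear functionals
\[
\ell_{z,j}(x)=\big(\Gamma_jS_{j-1}^{z_{j-1}}\Gamma_{j-1}\cdots S_1^{z_1}\Gamma_1x\big)_{i_j},
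\]
which have norm $1$. We claim that
\begin{equation}\label{eq:margin}
\ell_{z,j}(e)\ge w\qquad\text{for all }z,j.
\end{equation}
Follow the image of $e$. When the block of steps with $i_j=i$ begins, coordinate $i$ is zero. After the $b$-th rotation of the block, the angle in the plane of axes $1$ and $i$ has the form $\theta_b\pm\theta_{b-1}\pm\dots\pm\theta_1$. This is at least $2^b\theta-(2^b-2)\theta-\theta=\theta$ and at most $2^{m+1}\theta=1/D$. Each block therefore multiplies the first coordinate by at least $\cos(1/D)$. So the component in the current plane always has length at least $\cos(1/D)^D\ge1/2$, and $\ell_{z,j}(e)\ge\frac12\sin\theta\ge w$.

\emph{Folding back.}
Given any $x$, set $x^{(n)}=x$. For $j=n,\dots,1$, let $q_j(x)$ be coordinate $i_j$ of $x^{(j)}$, replace that coordinate by its absolute value, and apply $\Gamma_j^{-1}$ to obtain $x^{(j-1)}$. Let $U(x)=x^{(0)}$, and let $z(x)$ be the sign pattern of $q(x)$. The map $U$ is a $1$-Lipschitz network that fixes the origin. For $z=z(x)$, we have $x^{(j)}=S_j^{z_j}\Gamma_jx^{(j-1)}$, and hence
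\begin{equation}\label{eq:fold}
|q_j(x)|=\ell_{z(x),j}(U(x)).
\end{equation}
Conversely, suppose that $x$ is obtained from $re$, with $r>0$, by selecting $z$. By Eq.~\ref{eq:margin} and downward induction on $j$, the sign of $q_j(x)$ is $z_j$, and the $j$-th fold undoes the $j$-th step. Thus
\begin{equation}\label{eq:honest}
z(x)=z\qquad\text{and}\qquad U(x)=re.
\end{equation}

\emph{Testing the direction.}
Let
\[
\beta=\frac1{2J},\qquad\alpha=1-\beta^2,\qquad g=\frac{64\eps}P,\qquad\lambda=\alpha-g.
\]
The bound on $\eps$ gives $g\le\beta^2$, and Eq.~\ref{eq:cond} is equivalent to $g\le\beta w/(2D)$. As functions of $x$, define
\[
y=U_1,\qquad\omega=\frac1D\sum_{i\ge2}|U_i|,\qquad A=\alpha y-\beta\omega,\qquad\Phi_p=\max\Big\{\lambda y,\ \min\big\{A,\tfrac2w\chi_{\varphi_p}(q)\big\}\Big\}.
\]
The last step of round $p$ is $x\mapsto\Phi_p(x)e$, under both choices. We claim that
\begin{equation}\label{eq:select}
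\Phi_p(x)=\begin{cases}A&\text{if $A>\lambda y$ and $z(x)$ satisfies $\varphi_p$},\\ \lambda y&\text{otherwise.}\end{cases}
\end{equation}
This is clear if $A\le\lambda y$. If $A>\lambda y$, then $gy>\beta\omega\ge0$, so $y>0$ and $D\omega<wy/2$. Since $\norm{U-ye}\le D\omega$, Eqs.~\ref{eq:margin} and~\ref{eq:fold} give
\[
|q_j|\ge wy-D\omega\ge wy/2\qquad\text{for all }j.
\]
If $z(x)$ satisfies $\varphi_p$, it follows that $\frac2w\chi_{\varphi_p}(q)\ge y\ge A$, and $\Phi_p=A$. If it does not, then $\chi_{\varphi_p}(q)\le0<\lambda y$, and $\Phi_p=\lambda y$. This proves Eq.~\ref{eq:select}, and with it (c).

Next, we check that $\Phi_p$ is $1$-Lipschitz, despite the large coefficient $2/w$. The function $\lambda y$ is $1$-Lipschitz. So is $A$, by the Cauchy--Schwarz inequality, because $\omega$ is a $1$-Lipschitz function of $(U_2,\dots,U_D)$ and $\alpha^2+\beta^2\le1$. Any segment splits into finitely many intervals on which $\Phi_p$, $A$ and $\lambda y$ are all affine. By Eq.~\ref{eq:select}, $\Phi_p$ coincides with one of the other two on each such interval. Hence $\Phi_p$ is $1$-Lipschitz. Since $\Phi_p(0)=0$, we have defined a program, and it can be built in the stated time.

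\emph{Adding up the gains.}
By Eqs.~\ref{eq:honest} and~\ref{eq:select}, a round sends $re$ to $\alpha re$ if it is a hit, and to $\lambda re$ otherwise. This also holds for $r=0$, and it proves (a). Since $\lambda\ge1-2\beta^2=1-1/(2P)$, we have $\lambda^P\ge1/2$. For $P'<P/2$, it follows that
\[
\alpha^P-r\alpha^{P'}\lambda^{P-P'}\ge\alpha^{P'}\big(\alpha^{P-P'}-\lambda^{P-P'}\big)\ge(P-P')\,g\,\lambda^{P-1}>\frac{Pg}4=16\eps,
\]
which is (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}

Assume that $\eps\le2^{-15}D^{-2}$, and let $\Lambda=D\log_2(k/\eps)\le k/4$. We hide a string by using the conjunction of unit clauses that only this string satisfies. The hidden strings will be uniformly random. By averaging, we may then fix the random bits of the algorithm so that it still succeeds with probability at least $1/2$.

For the first bound, let $m=\lfloor\log_2(1/(2^7D\eps))\rfloor$ and $n=Dm$. Then $n+2\le\Lambda$, so Lemma~\ref{lem:embed} applies to the program of Lemma~\ref{lem:bump} with a hidden string $z^*$. Each evaluation can be answered with one test of the form ``is $z^*=z$?''. Since $\gamma\ge32\eps$, an $\eps$-optimal sequence has positive output, so its run presents $z^*$ to the last step. Count the string presented by the returned sequence as one more test. The tests form a fixed list until the first positive answer. Therefore $(Q+1)2^{-n}\ge1/2$, and the bound follows from $2^n\ge(2^8D\eps)^{-D}$.

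For the second bound, let
\[
J=\big\lfloor\sqrt{k/(4\Lambda)}\big\rfloor\ge\tfrac14\sqrt{\kappa/D},\qquad m=\Big\lfloor\log_2\frac{J}{2^{11}D^2\eps}\Big\rfloor\ge4,
\]
and set $n=(D-1)m$ and $P=J^2$. Then $n+1\le\Lambda$, so $P(n+1)\le k/4$. Apply Lemmas~\ref{lem:embed} and~\ref{lem:rounds} with independent hidden strings $z^*_1,\dots,z^*_P$. Each evaluation can be answered with one test ``is $z^*_p=z$?'', for a single round $p$. Count the $P$ strings selected by the returned sequence as one final test per round.

Call round $p$ \emph{lucky} if one of its first $2^{n-4}$ tests is positive. Given the other hidden strings, the tests for round $p$ form a fixed list until the first positive answer. Hence each round is lucky with probability at most $1/16$. By Markov's inequality, the probability of $P/4$ or more lucky rounds is at most $1/4$. So there is an execution that succeeds with fewer than $P/4$ lucky rounds.

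Some run with $r=1$ has output $\alpha^P$. By Lemmas~\ref{lem:embed} and~\ref{lem:rounds}(b), this execution therefore has at least $P/2$ hits. More than $P/4$ rounds are thus hits without being lucky, and each of them received at least $2^{n-4}$ tests before its final one. We conclude that
\[
Q\ge2^{n-6}P\ge\frac{J^2}{64}\Big(\frac{J}{2^{12}D^2\eps}\Big)^{D-1},
\]
which gives the claim for a sufficiently small $c_D$.\qed

\subsection{Proof of Corollary~\ref{cor:window}}

The condition on $K$ is equivalent to $K^T=T^{O(1)}$. If it holds, apply Theorem~\ref{thm:alg} with $\eps=1/(T^2K^T)\le1/W$. If it fails, let $\eps=\max\{K^{-(T-2)},2^{-T/(8D)}\}$. Then $1/\eps$ is superpolynomial along some sequence of horizons, and the hypotheses of Theorem~\ref{thm:query} eventually hold along that sequence. Since $W\ge K^{T-2}$, a sequence with error at most $1$ is $\eps$-optimal. Finding one therefore takes at least $c_D\eps^{-D}$ evaluations.\qed

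\subsection{Proof of Theorem~\ref{thm:seth}}

Let $\varphi$ be a CNF formula of fixed clause width on $n$ variables. For fixed $D$, we add dummy variables as needed to make $n$ divisible by $D$ or by $D-1$.

We start with (b). Let $m=n/D$, $\eps=2^{-m-7}/D$ and $k=T=4(n+2)$. Lemmas~\ref{lem:embed} and~\ref{lem:bump} give an instance of size $n^{O(1)}$. As $\gamma=32\eps$, an $\eps$-optimal sequence has positive outcome if and only if $\varphi$ is satisfiable. An algorithm with the running time in (b) would thus decide satisfiability in time $2^{(1-\delta/D)n}n^{O(1)}$ for every width, contradicting SETH.

For (a) and (c), write $n=(D-1)m$ and set
\[
J=8D^2\,2^{\lceil m/(1+2\nu)\rceil},\qquad k=T=4J^2(n+1),\qquad\eps=2^{-8}k^{-\nu}.
\]
Eq.~\ref{eq:cond} holds because $Jk^\nu/(8D^2)\ge J^{1+2\nu}/(8D^2)\ge2^m$. Apply Lemmas~\ref{lem:embed} and~\ref{lem:rounds} with $\varphi_1=\dots=\varphi_P=\varphi$. If $\varphi$ is satisfiable, some run with $r=1$ has output $\alpha^P$, so every $\eps$-optimal sequence has a hit. We can therefore decide satisfiability by checking the $P$ strings that such a sequence selects.

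With $\nu=0$, $m=1$ and $D=n+1$, the reduction takes polynomial time, which proves (a).

For (c), fix $D$ and $\nu$. Then $\sqrt k/\eps\le2^mn^{O(1)}$ and $T\le2^{2m}n^{O(1)}$. The size of the instance, and the time to build it and check the answer, are polynomial in $T$, $D$ and $|\varphi|$, with a degree that does not depend on $D$. An algorithm with the running time in (c) would thus decide satisfiability in time
\[
2^{m((1-\delta)D+c')}\,n^{O(1)},
\]
where $c'$ depends neither on $D$ nor on the clause width. Choose $D$ so large that $(1-\delta)D+c'\le(1-\delta/2)(D-1)$. The time is then $2^{(1-\delta/2)n}n^{O(1)}$ for every width, which contradicts SETH.\qed

\end{document}
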